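# Warm-Started Greedy Exchange Method for Submodular Optimization with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In server-assisted submodular maximization under a partition matroid, an agent can evaluate another agent's element only after its feature embedding has been uploaded. Rostami and Kia limit these uploads by thresholding continuous greedy. They obtain the factor $1-e^{-\max\{\tau,1-c\}}$, where $\tau$ is the threshold and $c$ is the curvature. We determine the optimal tradeoff between uploads and approximation. Our algorithm, *WGE* (Warm-started Greedy Exchange), attains the factor $1-c/e-\frac e2\,c\,e^{-2B/r}$ with $B$ expected uploads, where $r$ is the rank. For error $\varepsilon$, this halves the leading term $r\ln(1/\varepsilon)$ given by the recent Poisson swap process. We also prove a matching lower bound for all protocols, including randomized ones with unlimited computation and free exchange of function values. For $N\ge 2c/\varepsilon$ agents selecting one element each, $\frac N2\ln(c/\varepsilon)\pm O(N)$ uploads are necessary and sufficient for the factor $1-c/e-\varepsilon$, and a deterministic protocol meets this bound.

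## I. Introduction

Coverage, sensing and summarization tasks often ask a team of agents to choose a few items whose joint utility has diminishing returns. They lead to the problem

$$
\mathrm{OPT}=\max_{S\in\mathcal I}f(S),\tag{1}
$$

where $f:2^{\mathcal P}\to\mathbb R_+$ is monotone submodular and $\mathcal I$ is the family of independent sets of a matroid of rank $r$.

*Sequential Greedy (SG)* guarantees half of the optimum [2]. *Continuous Greedy (CG)* guarantees $1-1/e$ [3] by ascending the multilinear extension $F(\mathbf x)=\mathbb E[f(\mathcal R(\mathbf x))]$, where $\mathcal R(\mathbf x)$ contains each element $j$ independently with probability $x_j$. When the ground set is spread over agents, the better factor costs communication. SG shares only the $r$ elements it selects, whereas CG shares every element that enters the support of $\mathbf x$.

Rostami and Kia [1] address this cost with a thresholded version of CG called *ATCG*. Their main results, Theorems III.1 and III.2 of [1], give the factors $1-e^{-\tau}$ and $1-e^{-\max\{\tau,1-c\}}$. Neither exceeds $1-1/e$, even for additive $f$. Outside a low-curvature regime, their upload bounds are relative to CG or depend on a probabilistic modeling assumption. This leaves open how many uploads a given factor requires.

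*Statement of contribution*: We answer this question with two results.

1. With an expected budget of $B\ge r$ uploads, *WGE* attains the factor
$$1-\frac ce-\frac e2\,c\,e^{-2B/r}.$$
A deterministic version never exceeds $B$ uploads and loses at most a further $c/r$ (Theorem III.1).

2. There is an absolute constant $\gamma>0$ such that, for $N$ agents selecting one element each, no protocol with expected budget $B$ guarantees more than
$$1-\frac ce-\gamma\,c\,e^{-2B/N}+\frac{2c}{N}$$
(Theorem III.2).

The exponents agree, so the communication complexity is determined together with its leading constant (Corollary III.1). The lower bound is the main technical contribution.

*Related work*: The closest algorithm is the Poisson swap process of Ganz Rozenman, Kulik, Schwartz and Singh [4], extended to non-monotone objectives in [5]. It attains $(1-\varepsilon)(1-1/e)$ with $r\ln(1/\varepsilon)$ expected swaps. Counting each swap as an upload gives the best earlier bound that we know, improving on the $O(r/\varepsilon)$ support size of [6]. We take the Poisson clock and the averaging argument for a swap from [4].

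The factor $1-c/e$, and the splitting of $f$ behind it, are due to Sviridenko, Vondrák and Ward [7]. See [10] for a multi-agent algorithm with this factor. The time-dependent weighting of the two parts is Feldman's [8]. Our warm start is one sequential step in the style of [6], with a discounted submodular part as in [9]. The algorithmic additions here are a combination of these tools whose start-up error is quadratic rather than linear, and a deterministic clock.

The earlier lower bounds that we know restrict other resources. These include value queries [12], [13], messages passed along a sequence of agents [11], and passes over a stream with small memory [14] (see also the random-order algorithm in [15]). Like [12], [13], we hide an optimal solution among look-alike elements. That idea alone gives the barrier $1-1/e$. To obtain a loss below the barrier that depends on the budget, we equip elements with histories and apply a form of Hardy's inequality [16].

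## II. Problem Definition

Agent $i\in[N]$ owns a finite set $\mathcal P_i$. These sets partition $\mathcal P$, and $n=|\mathcal P|$. Given integers $1\le\kappa_i\le|\mathcal P_i|$, the feasible sets are

$$
\mathcal I=\{S\subseteq\mathcal P: |S\cap\mathcal P_i|\le\kappa_i\text{ for all }i\}.
$$

We assume $r=\sum_i\kappa_i\ge2$. A *base* is a feasible set of size $r$. We write $S+j$ and $S-j$ for adding and removing an element.

The function $f$ is monotone and submodular, with $f(\emptyset)=0$. The agents know a bound $c\in[0,1]$ on its total curvature, meaning that

$$
f(S+j)-f(S)\ge(1-c)f(\{j\})\qquad\text{for all }j\notin S.\tag{2}
$$

The value $c=1$ is always valid.

### A. Server-Assisted Protocols

We formalize the architecture of [1] as an oracle model. The server holds a set $\mathcal E$ of uploaded elements, initially empty, whose embeddings are available to everyone. A *protocol* performs the following operations adaptively, possibly at random, and then outputs a feasible set.

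- **Query.** An agent $i$ evaluates $f(S)$ for some $S\subseteq\mathcal E\cup\mathcal P_i$. The answer becomes public.
- **Upload.** An agent adds one of its elements to $\mathcal E$.

Queries are the only access to $f$. Queries, computation and the exchange of element names are free, and the output need not be uploaded. A protocol has *budget* $B$ if $\mathbb E|\mathcal E|\le B$ at termination on every instance. SG and the server-assisted versions of CG and *ATCG* in [1] are all protocols in this sense.

## III. Proposed Algorithm and Theoretical Guarantees

*WGE* (Algorithm 1) maintains one feasible set $A\subseteq\mathcal E$ and a time $t\in[t_0,1]$. It evaluates gradients at $t\mathbf 1_A$ and needs no rounding.

**Scores.** For $\lambda\in[0,1]$, the score of element $j$ is

$$
w_j(\lambda,\mathbf x)=\lambda\,\partial_jF(\mathbf x)+(1-\lambda)(1-c)f(\{j\}).\tag{3}
$$

Since $\partial_jF(\mathbf x)=\mathbb E[f(\mathcal R(\mathbf x)+j)-f(\mathcal R(\mathbf x)-j)]$, the owner of $j$ can compute this score whenever $\mathbf x$ is supported on $\mathcal E$.

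**Clock.** Fix an integer $B\ge r$ and put $T=B-r$. Exchanges occur at the ticks of one of two clocks.

- The *Poisson clock* starts at $t_0=e^{-T/r}$. Its ticks form a Poisson process of rate $r/t$ on $(t_0,1]$.
- The *geometric clock* starts at $t_0=(1-1/r)^T$. It ticks at $t_s=(1-1/r)^{T-s}$ for $s=1,\dots,T$.

**Warm start.** Before the clock runs, a base is built greedily at time $t_0$, using the weight

$$
\mu=\frac{e^{t_0-1}}{1+t_0}.\tag{4}
$$

**Distributed realization.** In each round, every agent sends at most one scalar bid and only the winner uploads. Ties are broken by a fixed rule.

> **Algorithm 1: *WGE* in Server-Assisted Realization**
>
> **Input:** budget $B$, curvature bound $c$, a clock.
>
> 1. **[Server]** Set $A\leftarrow\emptyset$.
> 2. Repeat $r$ times:
>    - **[Each agent $i$ with $|A\cap\mathcal P_i|<\kappa_i$]** Bid the largest $w_j(\mu,t_0\mathbf 1_A)$ over $j\in\mathcal P_i\setminus A$.
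>    - **[Highest bidder]** Upload the maximizer $j$, and set $A\leftarrow A+j$.
> 3. At each tick $t$, with $w=w(e^{t-1},t\mathbf 1_A)$:
>    - **[Each agent $i$ with $\mathcal P_i\not\subseteq A$]** Bid the largest $w_j-w_a$ over $a\in A\cap\mathcal P_i$ and $j\in\mathcal P_i\setminus A$.
>    - **[Highest bidder]** If the bid is positive, upload $j$ unless $j\in\mathcal E$, and set $A\leftarrow A-a+j$.
> 4. Return $A$.

### A. Performance Guarantee of *WGE*

**Assumption 1 (Exact gradients).** As in [1], gradients are computed exactly.

Appendix B bounds the effect of sampling. No continuous-time idealization is needed.

**Theorem III.1 (Performance guarantee of *WGE*).** *For every integer $B\ge r$, the output $A$ of Algorithm 1 satisfies the following.*

*(a) With the Poisson clock, $\mathbb E|\mathcal E|\le B$ and $\mathbb E f(A)\ge(1-c\mu)\,\mathrm{OPT}$.*

*(b) With the geometric clock, $|\mathcal E|\le B$ and $f(A)\ge(1-c\mu-c/r)\,\mathrm{OPT}$.*

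*For both clocks,*

$$
\mu\le\min\Big\{\frac12,\ \frac1e+\frac e2\,e^{-2B/r}\Big\}.\tag{5}
$$

See Appendix A for the proof.

*Remark 1 (Comparison with ATCG).* At the threshold $\tau=1-c$ recommended in [1], *ATCG* uses $r$ uploads and its stated factor is $1-e^{-(1-c)}\le 1-c$. With $r$ uploads, part (a) gives $1-c/2$. For $c<2/e$ this already exceeds the factor in [1] at every threshold. For any $c<1$ the same happens once $B\ge r$ and $B>\frac r2\ln\frac{e^2c}{2(1-c)}$. For $c=1$, the factor $1-e^{-\tau}$ is exceeded with $O\big(r\ln\frac{2}{1-\tau}\big)$ uploads for every $\tau<1$. In return, *WGE* uses the bound $c$ and updates one agent per round, whereas *ATCG* updates all agents in parallel.

### B. Communication Efficiency

We now show that no protocol improves the exponent in (5).

**Theorem III.2 (Communication lower bound).** *There is an absolute constant $\gamma>0$ with the following property. Let $N\ge2$, $B\ge0$, $c\in[0,1]$ and $\kappa_1=\dots=\kappa_N=1$. For every protocol with budget $B$, there is an instance satisfying (2), with $\mathrm{OPT}=1$, on which the output $S$ obeys*

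$$
\mathbb E f(S)\le1-\frac ce-\gamma\,c\,e^{-2B/N}+\frac{2c}{N}.
$$

Appendix A derives the theorem from the three lemmas below. In the hard instance, every non-optimal element has a *history*. It interacts with the elements in its history exactly as the optimal element of its partition does. Long histories are rare, so a protocol can reach them only through many uploads. Every base whose elements have short histories pays a penalty.

**Types.** Fix positive integers $L$ and $m$. We define *ordinary types* by induction on their depth $d=0,\dots,L$. An ordinary type of depth $d$ is a triple $a=(p(a),H_a,\sigma_a)$ consisting of

- an owner $p(a)\in[N]$,
- a history $H_a$, which is a closed set of exactly $d$ ordinary types of smaller depth, and
- a label $\sigma_a\in[L]$.

Here a set $H$ is *closed* if $H_b\subseteq H$ for every $b\in H$. We write $d(a)=|H_a|$. Every closed set $H$ of at most $L$ ordinary types is a valid history, because $b\in H$ implies $H_b\subseteq H-b$.

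We add one *top type* $o_i$ for each agent $i$. Its history consists of all ordinary types. Let $\mathcal T$ be the finite set of all types, which does not depend on $m$. Write $a\prec b$ if $a\in H_b$. This is a strict partial order.

The set $\mathcal P_i$ contains $m^{L+1-d(a)}$ elements of each ordinary type $a$ with owner $i$, and one element of type $o_i$. Elements inherit the notation of their types. Put $O=\{o_1,\dots,o_N\}$.

**Interactions.** Let

$$
\Lambda(u)=\max\{0,1-|u|\},\qquad \theta(s)=2e^{2s/(N-1)},\qquad\theta_a=\theta(d(a)).
$$

For an ordinary type $a$ and $i\ne p(a)$, define

$$
v_a(i)=\max\{\Lambda(\theta_a-\theta_b): b\in H_a,\ p(b)=i\},
$$

with the value $0$ if there is no such $b$. Let $\bar v_a$ be the average of $v_a(i)$ over the $N-1$ indices $i\ne p(a)$, and put $\psi_a(i)=\bar v_a-v_a(i)$. Thus

$$
\sum_{i\ne p(a)}\psi_a(i)=0.\tag{6}
$$

Define a symmetric function $J$ on pairs of distinct elements. If $p(a)=p(b)$, set $J(a,b)=0$. Otherwise set

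$$
J(a,b)=\begin{cases}\psi_a(p(b))&\text{if }a\prec b,\\ \psi_b(p(a))&\text{if }b\prec a,\\ 2&\text{if $a$ and $b$ are incomparable.}\end{cases}
$$

Then $|J|\le2$. The *penalty* of a set $S$ is

$$
Z(S)=\frac1{N^2}\sum_{\{a,b\}\subseteq S}J(a,b).
$$

**Lemma III.1 (Short histories are penalized).** *If $S$ is a base of ordinary elements of depth at most $d$, then*

$$
Z(S)\ge\frac1{16}e^{-2d/(N-1)}-\frac1{2N}.
$$

*Proof.* We first bound $\bar v_a$. List $H_a$ as $b_0,\dots,b_{d(a)-1}$ in order of nondecreasing depth. Since $H_a$ is closed, $H_{b_s}\subseteq\{b_0,\dots,b_{s-1}\}$, and so $d(b_s)\le s$. The function $s\mapsto\Lambda(\theta_a-\theta(s))$ is nondecreasing on $[0,d(a)]$. Comparing the sum with an integral and substituting $y=\theta(s)$ gives

$$
\bar v_a\le\frac1{N-1}\sum_{s=0}^{d(a)-1}\Lambda(\theta_a-\theta(s))
\le\int_2^{\theta_a}\Lambda(\theta_a-y)\,\frac{dy}{2y}
\le\frac1{4(\theta_a-1)}.\tag{7}
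$$

The base $S$ has exactly one element of each owner, so (6) yields

$$
N^2Z(S)=\sum_{\{a,b\}\subseteq S}\big[J(a,b)-\psi_a(p(b))-\psi_b(p(a))\big].
$$

Consider a pair with $\theta_a\le\theta_b$. If $a\prec b$, the bracket equals $v_b(p(a))-\bar v_b$, and $v_b(p(a))\ge\Lambda(\theta_b-\theta_a)$. Otherwise the pair is incomparable, and the bracket is at least $2-\bar v_a-\bar v_b\ge1-\bar v_b$. By (7), in both cases it is at least

$$
W(a,b)=\Lambda(\theta_a-\theta_b)-\frac1{4(\max\{\theta_a,\theta_b\}-1)}.
$$

Since $W(a,a)\le1$, summing over ordered pairs gives

$$
2Z(S)\ge\frac1{N^2}\sum_{a,b\in S}W(a,b)-\frac1N.\tag{8}
$$

Let $R=\theta(d)$ and $\rho=\frac1N\sum_{a\in S}\mathbf 1_{[\theta_a-2,\,\theta_a-1]}$. This is a probability density on $[0,R]$. The intervals of $a$ and $b$ overlap in length $\Lambda(\theta_a-\theta_b)$, and all their points are at most $\max\{\theta_a,\theta_b\}-1$. Hence

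$$
\frac1{N^2}\sum_{a,b\in S}W(a,b)\ge\int\rho^2-\frac14\iint\frac{\rho(x)\rho(y)}{\max\{x,y\}}\,dx\,dy.\tag{9}
$$

We finish with the Schur-test proof of Hardy's inequality, keeping its boundary term. For $0<x\le R$, direct integration shows

$$
\int_0^R\Big(\frac1{\max\{x,y\}}+\frac1R\Big)\frac{dy}{\sqrt y}=\frac4{\sqrt x}.
$$

Multiply the inequality $2\rho(x)\rho(y)\le\rho(x)^2\sqrt{x/y}+\rho(y)^2\sqrt{y/x}$ by the kernel in parentheses and integrate. This gives

$$
\iint\frac{\rho(x)\rho(y)}{\max\{x,y\}}\,dx\,dy+\frac1R\le4\int\rho^2 .
$$

The right side of (9) is therefore at least $1/(4R)$, and (8) proves the lemma. ∎

**Objective.** We next turn the penalty into a submodular function. Fix, independently of all parameters, a nonincreasing $C^3$ function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $q=1-1/N$ and

$$
Q(S)=\chi(|S|/N)\,(Z(S)+9)-9,\qquad\Gamma(S)=q^{|S|}\,(1+\delta Q(S)).
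$$

Note that $Q(S)=Z(S)$ when $|S|\le N$.

**Lemma III.2 (Submodular extension).** *There is an absolute constant $\delta\in(0,1]$ for which a monotone submodular function $f_1:2^{\mathcal P}\to[0,1]$ exists with $f_1(O)=1$ and*

$$
f_1(S)=1-\Gamma(S)\qquad\text{whenever }|S\cap O|\le1.\tag{10}
$$

*In particular, $f_1(\emptyset)=0$ and $f_1(\{j\})=1/N$ for every $j$.*

*Proof.* Write $\Delta_ah(S)=h(S+a)-h(S)$. Iterated differences are taken in distinct elements outside $S$.

*Step 1: differences of $Q$.* We claim that, for an absolute constant $C_0\ge1$,

$$
|\Delta_{a_1}\cdots\Delta_{a_k}Q(S)|\le C_0N^{-k}\qquad(0\le k\le3).\tag{11}
$$

If $|S|\ge2N$, then $Q=-9$ on all sets involved. Otherwise these sets have size at most $2N+2\le3N$. On such sets, the differences of $Z$ of orders $0,1,2,3$ are bounded in absolute value by $9,\ 6/N,\ 2/N^2,\ 0$, respectively. The differences of $\chi(|S|/N)$ of order $k$ are bounded by $\|\chi^{(k)}\|_\infty N^{-k}$. The product rule for differences now gives (11). Set $\delta=1/(16C_0)$.

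*Step 2: marginals of top elements.* For any set function $h$,

$$
\Delta_a\big(q^{|S|}h\big)=q^{|S|}\big(q\Delta_a-\tfrac1N\big)h.\tag{12}
$$

For $S\subseteq\mathcal P\setminus O$, define

$$
M_i(S)=-N\Delta_{o_i}\Gamma(S),\qquad D(S)=\frac1N\sum_{i=1}^NM_i(S)-\Gamma(S).
$$

By (12),

$$
M_i=q^{|S|}\big(1+\delta Q-\delta qN\Delta_{o_i}Q\big),\qquad D=-\delta q^{|S|+1}\sum_{l}\Delta_{o_l}Q.
$$

Equation (6) gives $\sum_lJ(a,o_l)=0$ for every ordinary $a$, so $\sum_lZ(S+o_l)=NZ(S)$. Therefore

$$
\sum_l\Delta_{o_l}Q(S)=N\Big[\chi\Big(\frac{|S|+1}N\Big)-\chi\Big(\frac{|S|}N\Big)\Big](Z(S)+9)\le0.
$$

The inequality holds because the bracket is nonpositive, and it vanishes unless $|S|<2N$, in which case $|Z(S)|\le9$. Thus $D\ge0$.

For $\alpha\in[0,2]$ we have $M_i-\alpha D=q^{|S|}(1+h)$, where

$$
h=\delta\Big(Q-qN\Delta_{o_i}Q+\alpha q\sum_l\Delta_{o_l}Q\Big).
$$

By (11), the differences of $h$ of order $k\le2$ are at most $\frac14N^{-k}$ in absolute value. Consequently $1+h\ge0$, and

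$$
\big(q\Delta_a-\tfrac1N\big)(1+h)\le\tfrac1N\big(\tfrac14-\tfrac34\big)<0,
$$

$$
\big(q\Delta_a-\tfrac1N\big)\big(q\Delta_b-\tfrac1N\big)(1+h)\ge\tfrac1{N^2}\big(\tfrac34-\tfrac24-\tfrac14\big)=0.
$$

By (12), this shows that

$$
M_i-\alpha D\ \text{ is nonnegative, nonincreasing and supermodular for all }\alpha\in[0,2].\tag{13}
$$

*Step 3: the extension.* For $S\subseteq\mathcal P\setminus O$ and $X\subseteq[N]$, set $f_1(S\cup\{o_i:i\in X\})=1-u(S,X)$, where

$$
u(S,X)=\frac1N\sum_{i\notin X}\Big[M_i(S)-\Big(1+\frac{|X|}{N-1}\Big)D(S)\Big].
$$

By (13), $u(\cdot,X)$ is nonnegative, nonincreasing and supermodular. For $i\notin X$, expanding the definition gives

$$
u(S,X)-u(S,X+i)=\frac1N\Big[M_i(S)-\frac{2|X|}{N-1}D(S)\Big].\tag{14}
$$

This quantity is nonnegative and nonincreasing in $S$ by (13). It is nonincreasing in $X$ because $D\ge0$. Hence all first differences of $f_1$ are nonnegative and all second differences are nonpositive.

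Finally, $u(S,\emptyset)=\Gamma(S)$ by the definition of $D$, and (14) then gives $u(S,\{i\})=\Gamma(S+o_i)$. This proves (10). Also $u(\emptyset,[N])=0$, so $f_1(O)=1$. ∎

The hard objective is

$$
f(S)=c\,f_1(S)+(1-c)\frac{|S|}N.\tag{15}
$$

Its singletons have value $1/N$ and its marginals are at least $(1-c)/N$, so (2) holds. Moreover $\mathrm{OPT}=f(O)=1$. We make the instance random by permuting the names of the elements uniformly and independently within each $\mathcal P_i$.

**Lemma III.3 (Histories must be uploaded first).** *Run any protocol on this random instance. With probability at least $1-L|\mathcal T|/m$, after each of its first $L$ uploads the uploaded types form a closed set of ordinary types.*

*Proof.* Fix the protocol's random choices. Let $\mathcal C$ be a closed set of ordinary types. The *$\mathcal C$-view* of an element $j$ is its type if that type lies in $\mathcal C$. Otherwise the view is the mark "new" together with the set $H_j\cap\mathcal C$. Views have two properties.

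(i) If $\mathcal C\subseteq\mathcal C'$, the $\mathcal C'$-view of an element determines its $\mathcal C$-view. This is immediate from the definition.

(ii) If $\mathcal C$ is the set of uploaded types, the $\mathcal C$-views of all elements determine the answer to every permitted query.

To prove (ii), note that a set $S\subseteq\mathcal E\cup\mathcal P_i$ contains at most one top element. By (10), $f(S)$ depends only on $|S|$ and the values of $J$ on pairs in $S$. A pair with a common owner has $J=0$. Any other pair consists of an uploaded element $a$ and some element $j$. If the type of $j$ is in $\mathcal C$, both types are known. If it is not, then $j\not\prec a$ because $\mathcal C$ is closed. In that case $J(a,j)$ equals $\psi_a(p(j))$ if $a\in H_j\cap\mathcal C$, and equals $2$ otherwise.

Now suppose that the first $s<L$ uploads have satisfied the conclusion, and let $\mathcal C$ be their set of types. Condition on $\mathcal C$ and on the $\mathcal C$-views of all elements. By (i), (ii) and induction along the run, every assignment of types with these views produces the same run, up to and including the choice of the next uploaded element $j$. The conditional distribution is therefore uniform over these assignments.

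If the type of $j$ is in $\mathcal C$, the upload leaves $\mathcal C$ unchanged. Otherwise put $H=H_j\cap\mathcal C$, which is closed. The type of $j$ is distributed, in proportion to multiplicity, over the types $b\notin\mathcal C$ with $p(b)=p(j)$ and $H_b\cap\mathcal C=H$.

Since $|\mathcal C|<L$, some label $\sigma$ has $(p(j),H,\sigma)\notin\mathcal C$. This candidate has multiplicity $m^{L+1-|H|}$. Every candidate with $H_b\ne H$, including the top type, has multiplicity at most $m^{L-|H|}$. Thus, except with probability at most $|\mathcal T|/m$, the element $j$ is ordinary and $H_j=H\subseteq\mathcal C$. In that case the upload preserves the conclusion. A union bound over $s$ completes the proof. ∎

The two theorems together settle the communication complexity.

**Corollary III.1 (Communication complexity).** *Let $0<\varepsilon\le c\le1$, $N\ge2c/\varepsilon$ and $\kappa_1=\dots=\kappa_N=1$. The least budget with which a protocol can guarantee the factor $1-c/e-\varepsilon$ is*

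$$
\frac N2\ln\frac c\varepsilon\pm O(N),
$$

*with an absolute implied constant. The upper bound is attained deterministically.*

*Proof.* Apply Theorem III.1(b) with $r=N$ and $B=N+\lceil\frac N2\ln\frac c\varepsilon\rceil$. The loss below $1-c/e$ is at most $\varepsilon/(2e)+\varepsilon/2<\varepsilon$. Conversely, Theorem III.2 forces $\gamma ce^{-2B/N}\le\varepsilon+2c/N\le2\varepsilon$, which means $B\ge\frac N2\ln\frac{\gamma c}{2\varepsilon}$. ∎

*Remark 2 (The tradeoff and its scope).* For $N\le B\le\frac N2\ln(\gamma N/4)$, the best achievable factor is $1-c/e-\Theta(ce^{-2B/N})$. For $c>0$, attaining $1-c/e$ exactly requires at least $\frac N2\ln(\gamma N/2)$ uploads. In particular, no activation rule can keep the full $1-1/e$ guarantee of CG on all instances with $O(N)$ uploads. These are worst-case statements over ground sets of arbitrary size. The hard instances are very large, and we have not optimized $\gamma$.

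## IV. Numerical Evaluation

The table evaluates the worst-case guarantees, rounded down. It does not report experiments. The first row is the bound $(1-e^{-B/r})(1-1/e)$ of [4], with only swaps charged to the budget. The other rows are $1-c\mu$ from Theorem III.1(a).

| Expected uploads $B$ | $r$ | $2r$ | $3r$ | $4r$ | $\to\infty$ |
|---|---|---|---|---|---|
| Poisson swap process [4] | 0.399 | 0.546 | 0.600 | 0.620 | 0.632 |
| *WGE*, $c=1$ | 0.500 | 0.611 | 0.629 | 0.631 | 0.632 |
| *WGE*, $c=1/2$ | 0.750 | 0.805 | 0.814 | 0.815 | 0.816 |

For $c=1/2$, the factor stated for *ATCG* in [1] is $0.393$ at $\tau=1-c$, where it uses $r$ uploads, and $0.632$ at $\tau=1$.

## V. Conclusion

A greedy warm start followed by single exchanges approaches the factor $1-c/e$ at the rate $e^{-2B/r}$ in the number of uploads. For large teams selecting one element per agent, no server-assisted protocol converges faster. It remains open to determine the communication complexity when $\varepsilon$ is much smaller than $c/N$, and to decide whether the lower bound holds on ground sets of size polynomial in $N$.

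## Appendix

### A. Proofs of the theorems

**Proof of Theorem III.1.** Let $O$ be an optimal base. Put $\ell_j=(1-c)f(\{j\})$, $\ell(S)=\sum_{j\in S}\ell_j$ and $g=f-\ell$. By (2), $g$ is monotone and submodular, with $g(\emptyset)=0$. Subadditivity of $f$ gives $\ell(S)\ge(1-c)f(S)$, so

$$
g(S)\le c\,f(S)\le c\,\mathrm{OPT}\qquad(S\in\mathcal I).\tag{A.1}
$$

Let $G$ be the multilinear extension of $g$. The score (3) equals $\lambda\,\partial_jG(\mathbf x)+\ell_j$. We use the following standard facts [3]. The function $G$ is affine in each coordinate, each $\partial_jG$ is nonnegative and nonincreasing in $\mathbf x$, and

$$
\sum_{o\in O}\partial_oG(\mathbf x)\ge g(O)-G(\mathbf x).\tag{A.2}
$$

For every base $A$, matching elements within each partition gives a bijection

$$
\pi:A\to O\ \text{ that fixes }A\cap O\text{ and has }A-a+\pi(a)\in\mathcal I\text{ for all }a\in A.\tag{A.3}
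$$

We track the deficit

$$
V(t,A)=e^{t-1}\big(g(O)-G(t\mathbf 1_A)\big)+t\big(\ell(O)-\ell(A)\big),
$$

which satisfies $V(1,A)=\mathrm{OPT}-f(A)$.

*Warm start.* Let $A_0$ be the base built in step 2, with bijection $\pi$, and put $G_0=G(t_0\mathbf 1_{A_0})$. When $a$ is added to the current set $A'$, the element $\pi(a)$ is also eligible, by (A.3). The addition therefore increases $\mu G(t_0\mathbf 1_{A'})+t_0\ell(A')$ by

$$
t_0\,w_a(\mu,t_0\mathbf 1_{A'})\ge t_0\,w_{\pi(a)}(\mu,t_0\mathbf 1_{A'})\ge t_0\,w_{\pi(a)}(\mu,t_0\mathbf 1_{A_0}).
$$

Summing over $a$ and using (A.2),

$$
\mu G_0+t_0\ell(A_0)\ge t_0\mu\,(g(O)-G_0)+t_0\ell(O).
$$

Since $e^{t_0-1}=\mu(1+t_0)$, this rearranges to

$$
V(t_0,A_0)\le\mu\,g(O)\le c\mu\,\mathrm{OPT}.\tag{A.4}
$$

*One tick.* Fix $t$ and a base $A$. Write $w=w(e^{t-1},t\mathbf 1_A)$ and $w(S)=\sum_{j\in S}w_j$. For $a\in A$ and $j\notin A$,

$$
G(t\mathbf 1_{A-a+j})-G(t\mathbf 1_A)=t\,\partial_jG(t\mathbf 1_{A-a})-t\,\partial_aG(t\mathbf 1_A)\ge t\,(\partial_jG-\partial_aG)(t\mathbf 1_A).
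$$

So exchanging $a$ for $j$ lowers $V$ by at least $t(w_j-w_a)$. The larger of zero and the highest bid is at least $w_{\pi(a)}-w_a$ for every $a\in A$. Averaging over $a$, the base $A^+$ produced by a tick at time $t$ satisfies

$$
V(t,A^+)-V(t,A)\le-\frac tr\big(w(O)-w(A)\big).\tag{A.5}
$$

*Poisson clock.* For fixed $A$, differentiation and (A.2) give

$$
\partial_tV(t,A)=e^{t-1}\big(g(O)-G(t\mathbf 1_A)\big)+\ell(O)-w(A)\le w(O)-w(A).
$$

Let $A_t$ be the base at time $t$. There are finitely many bases, $V$ is smooth in $t$, and the rate is bounded on $[t_0,1]$. The compensation formula for the Poisson process and (A.5) therefore yield

$$
\mathbb E\,V(1,A_1)-V(t_0,A_0)=\mathbb E\int_{t_0}^1\Big[\partial_tV(t,A_t)+\frac rt\big(V(t,A_t^+)-V(t,A_t)\big)\Big]dt\le0.
$$

With (A.4), this gives the factor in (a). The expected number of ticks is $r\ln(1/t_0)=T$, so $\mathbb E|\mathcal E|\le r+T=B$.

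*Geometric clock.* Consider consecutive times $t'=t-t/r$ and $t$, with base $A$ between them. Put $\lambda=e^{t-1}$, $\lambda'=e^{t'-1}$ and $\phi(u)=G(u\mathbf 1_A)$. Then

$$
V(t,A)-V(t',A)=(\lambda-\lambda')\big(g(O)-\phi(t')\big)-\lambda\big(\phi(t)-\phi(t')\big)+\frac tr\big(\ell(O)-\ell(A)\big).
$$

The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi(1)=g(A)$. Together with (A.1), this gives

$$
\frac tr\sum_{a\in A}\partial_aG(t\mathbf 1_A)\le\phi(t)-\phi(t')\le\frac{\phi(t)}r\le\frac{c\,\mathrm{OPT}}r.
$$

By (A.2), it follows that $g(O)-\phi(t')\le\sum_{o\in O}\partial_oG(t\mathbf 1_A)+c\,\mathrm{OPT}/r$. The sum is nonnegative, and $0\le\lambda-\lambda'\le\lambda t/r$. Hence

$$
V(t,A)-V(t',A)\le\frac tr\big(w(O)-w(A)\big)+(\lambda-\lambda')\frac{c\,\mathrm{OPT}}r.
$$

By (A.5), the tick at time $t$ cancels the first term. The differences $\lambda-\lambda'$ sum to at most $1$ over all ticks, so (A.4) gives the factor in (b). There are exactly $T$ ticks, so $|\mathcal E|\le B$.

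*The bound on $\mu$.* The function $e^{t-1}/(1+t)$ increases on $[0,1]$, so $\mu\le1/2$. On the same interval,

$$
e^t\le1+t+\frac{t^2}2+\frac{t^3}2=(1+t)\Big(1+\frac{t^2}2\Big).
$$

Thus $\mu\le\frac1e+\frac{t_0^2}{2e}$. Both clocks have $t_0\le e^{1-B/r}$, which proves (5). ∎

**Proof of Theorem III.2.** Take $L=\lceil2N(B+N)\rceil$ and $m=2NL|\mathcal T|$, and run the protocol on the random instance (15). Let $U$ be its number of uploads, so that $\mathbb EU\le B$. Extend the protocol by completing its output to a base $S$ and uploading the elements of $S$. This cannot decrease the value, and it uses at most $U+N$ uploads in total.

Call the run *good* if $U+N\le L$ and the conclusion of Lemma III.3 holds for the extended protocol. By Markov's inequality and that lemma, the run fails to be good with probability at most

$$
\frac{B+N}L+\frac{L|\mathcal T|}m\le\frac1N.
$$

In a good run, the types in $S$ lie in a closed set of at most $U+N$ ordinary types. Their depths are therefore at most $U+N-1$. Lemmas III.1 and III.2 give $f_1(S)\le1-Y$, where

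$$
Y=q^N\Big(1-\frac\delta{2N}+\frac\delta{16e^2}\,e^{-2U/(N-1)}\Big).
$$

In every run, $0\le Y\le1$ and $f_1(S)\le1$. Hence $\mathbb Ef_1(S)\le1-\mathbb EY+1/N$.

Set $\gamma=\delta/(64e^2)$. We have $\max\{\frac14,\frac1e-\frac1{eN}\}\le q^N\le\frac1e$, so Jensen's inequality gives

$$
\mathbb EY\ge\frac1e-\frac3{2eN}+\gamma\,e^{-2B/(N-1)}.
$$

With $y=2B/N$,

$$
e^{-2B/(N-1)}=e^{-y}e^{-y/(N-1)}\ge e^{-y}-\frac{ye^{-y}}{N-1}\ge e^{-y}-\frac1N.
$$

Since $1+\frac3{2e}+\gamma<2$, we conclude that

$$
\mathbb Ef_1(S)\le1-\frac1e-\gamma\,e^{-2B/N}+\frac2N.
$$

For a base, $f(S)=1-c+c\,f_1(S)$. The claimed bound thus holds on average over the random naming, and hence for at least one fixed naming. ∎

### B. Extension to Sampled Gradients and General Matroids

*Sampled gradients.* Suppose that in each round every partial derivative is estimated from $K$ fresh samples. Each sample for element $j$ lies in $[0,f(\{j\})]\subseteq[0,\mathrm{OPT}]$. Let $\xi$ be the largest score error in a round. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, conditionally on the past and on the clock,

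$$
\mathbb E\,\xi\le\mathrm{OPT}\sqrt{\frac{\ln(2n)}{2K}}.
$$

A warm-start round adds at most $2t_0\xi$ to the right side of (A.4). A tick at time $t$ adds at most $4t\xi$ to the right side of (A.5). For either clock, the expected sum of the tick times is $r(1-t_0)$. Both factors in Theorem III.1 therefore hold in expectation after subtracting $4r\sqrt{\ln(2n)/(2K)}$. An additional error $\varepsilon$ thus needs $K=O(r^2\varepsilon^{-2}\ln n)$ samples, and the upload bounds are unchanged.

*General matroids.* The proof of Theorem III.1 uses the constraint only through (A.3). By Brualdi's theorem [17], such a bijection exists between any two bases of any matroid. Let the agents report their scores, and let the server choose the best feasible addition in step 2 and the best feasible exchange in step 3. Theorem III.1 then holds unchanged for every matroid of rank $r\ge2$.
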